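\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{The Exact Acceleration of Cubic Regularization with Momentum\\ for Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cubic regularization with momentum (CRm) follows each cubic Newton step by an extrapolation, which is kept only if it lowers the objective. It runs faster than cubic regularization in experiments, but its known rates are those of the method without momentum. We ask how much acceleration the best choice of the momentum parameter can deliver. For convex functions with Lipschitz Hessian, the answer is an improvement from $N^{-2}$ to exactly $\Theta(N^{-8/3})$ after $N$ iterations. A restart rule attains this rate whenever the regularization parameter is a large enough constant multiple of the Lipschitz constant, and it retains the optimal nonconvex complexity. Conversely, no deterministic rule with momentum in $[0,1]$ does better, even one that searches the whole extrapolation segment. Thus momentum provably accelerates cubic regularization, yet CRm cannot match the $N^{-3}$ rate of Nesterov's scheme.
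\end{abstract}

\section{INTRODUCTION}

Consider minimizing a function $f:\mathbb R^d\to\mathbb R$ with $L_2$-Lipschitz Hessian. The cubic regularization (CR) method \citep{NP06} fixes $M\ge L_2$ and moves from $x_k$ by
\begin{equation}\label{cubic}
s_k=\operatorname*{argmin}_s\ \ip{\nabla f(x_k)}{s}+\tfrac12\ip{\nabla^2f(x_k)s}{s}+\tfrac M6\nm s^3 .
\end{equation}
\citet{WZLL} added a momentum step and a monotone step. Starting from $x_0=y_0$, their algorithm CRm computes
\begin{equation}\label{crm}
y_{k+1}=x_k+s_k,\qquad v_{k+1}=y_{k+1}+\beta_{k+1}(y_{k+1}-y_k),\qquad
x_{k+1}=\operatorname*{argmin}_{x\in\{y_{k+1},v_{k+1}\}}f(x).
\end{equation}
(We break ties in favor of $y_{k+1}$.) They proved that CRm has the nonconvex complexity of CR, and observed that it often beats both CR and the accelerated CR of \citet{N08}.

Can either observation be turned into a worst-case theorem? For nonconvex functions the complexity of CR is already optimal, so the place to look is the convex class, where CR has rate $N^{-2}$ and accelerated CR has rate $N^{-3}$. The original momentum parameter is capped by a constant $\rho<1$. On a long linear slope it increases the speed by at most the factor $1/(1-\rho)$, so it cannot improve the exponent $2$. This leaves the following question.

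\begin{center}\emph{What is the convex rate of the iteration \eqref{crm} under the best possible choice of $\beta_k\in[0,1]$?}\end{center}

The usual proofs of acceleration do not apply. The implicit stepsize $2/(M\nm{s_k})$ is revealed only after the momentum is chosen, Taylor errors enter the momentum and are never corrected, and the monotone step can erase the momentum at any time.

\subsection{OUR CONTRIBUTIONS}
\begin{itemize}
\item We give a momentum rule under which CRm has rate $O(N^{-8/3})$ on convex functions (Theorem~\ref{upper}). The cubic step and the monotone step are unchanged, and $M$ is constant. The rule needs neither the horizon nor the distance to a solution.
\item We prove a matching $\Omega(N^{-8/3})$ lower bound for every deterministic adaptive rule and every fixed ratio $M/L_2$ (Theorem~\ref{lower}). There is no logarithmic gap.
\item We identify the obstruction. Because its stepsize depends on the gradient, CRm can rebound from a convex corner with more speed than it had on arrival (Lemma~\ref{bounce}).
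\end{itemize}
To our knowledge, the only bounds previously available for this question were the $O(N^{-2})$ rate inherited from CR and the general $\Omega(N^{-7/2})$ oracle bound.

\subsection{RELATED WORKS}

\textbf{Accelerated second-order methods:} The rate $N^{-3}$ of \citet{N08} was improved to $N^{-7/2}$ by \citet{MS13}, up to a logarithmic factor removed by \citet{KG22} and \citet{CHJJS}. This is optimal \citep{ASS19}. These methods accumulate gradients in an auxiliary sequence, which CRm lacks. The closest work is \citet{D26}, who obtains $N^{-3}$ with the same extrapolation as in \eqref{crm}. That method replaces the cubic term by a predetermined quadratic regularizer, tuned to a bound on the distance to a solution, and has no monotone step. Theorem~\ref{lower} shows that some such departure from CRm is necessary.

\textbf{CR with momentum:} \citet{GN22} combine momentum with adaptive CR for nonconvex problems. \citet{CDJ24} apply momentum to stochastic derivative estimates. Neither improves the deterministic convex rate of CR.

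\textbf{Restarts:} Adaptive restarts of first-order momentum are studied by \citet{OC15}, \citet{SBC16} and, for nonconvex functions with Lipschitz Hessian, \citet{LL23}. Our test and potential function are different. One step of our proof uses convexity between nonconsecutive iterates, in the spirit of \citet{LRP16}.

\textbf{Lower bounds for momentum:} \citet{GTD23} and \citet{MZ26} prove non-acceleration results for the heavy-ball method with predetermined parameters. Like the latter, we place one-sided penalties just beyond the explored region. We do so adaptively, as a resisting oracle \citep{NY83}.

\section{CRm WITH TRAPEZOID RESTARTS}

For a polygonal path $z_0,\dots,z_k$ of length $\ell>0$, define the \emph{trapezoid defect}
\[
\xi(z_0,\dots,z_k)=\frac{f(z_0)+f(z_k)}2-\frac1\ell\sum_{j=1}^k\nm{z_j-z_{j-1}}\,\frac{f(z_{j-1})+f(z_j)}2 .
\]
It vanishes when the function values are affine in arc length, and it can be maintained with two running sums. Algorithm~\ref{alg} uses the classical momentum $k/(k+3)$ while the defect stays small. Otherwise it takes $\beta=0$ and starts a new epoch. It is therefore an instance of \eqref{crm}, and it evaluates $f$ only where CRm does. It stops if a cubic step is zero.

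\begin{algorithm}[h]
\caption{CRm with trapezoid restarts}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} initial point, $M$, and constants $\tau,\delta\in(0,1)$
\FOR{epoch $n=1,2,\dots$}
\STATE Relabel the current point as $x_0=y_0$, and set $T=\lceil\sqrt{\delta n}\,\rceil$
\FOR{$k=1,\dots,T$}
\STATE \textbf{Cubic step:} $y_k=x_{k-1}+s_{k-1}$
\STATE \textbf{Momentum step:} $v_k=y_k+\frac k{k+3}(y_k-y_{k-1})$
\STATE \textbf{Restart test:} if $k=T$ or $\max\{|\xi(y_0,\dots,y_k)|,\ \xi(y_0,\dots,y_k,v_k)\}>\frac{\tau M}2\nm{s_0}^3$, set $x_k=y_k$ and end the epoch
\STATE \textbf{Monotone step:} if $f(v_k)<f(y_k)$, set $x_k=v_k$; otherwise set $x_k=y_k$ and end the epoch
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{CONVERGENCE ANALYSIS OF CRm}

In the theorems, $x_N$ denotes the iterate after $N$ cubic steps in total.

\begin{Assumption}\label{ass}
The function $f$ is convex with $L_2$-Lipschitz Hessian. It has a minimizer $x^\star$ with value $f^\star$, and $\nm{x-x^\star}\le R$ whenever $f(x)\le f(x_0)$.
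\end{Assumption}

\subsection{ACCELERATED GLOBAL CONVERGENCE}

\begin{Theorem}[Global convergence rate]\label{upper}
There are universal constants $K_0,\tau,\delta,C>0$ such that, under Assumption~\ref{ass} and for $M\ge K_0L_2$, Algorithm~\ref{alg} satisfies
\[
f(x_N)-f^\star\le \frac{CMR^3}{N^{8/3}}\qquad\text{for all }N\ge1 .
\]
\end{Theorem}

The proof uses a potential that measures how far $f$ can fall within a distance of about $T^2$ cubic steps. Each epoch either realizes a constant fraction of this fall, or reduces the potential by a fraction of order $T^{-2}$. Hence $T^2$ epochs, which cost $T^3$ iterations, do the work of $T^4$ iterations of CR and reach error $T^{-8}$. We have not optimized the constants.

The nonconvex guarantee is retained. For $M\ge L_2$ and without convexity, the cubic step decreases $f$ by at least $\frac M{12}\nm{s_k}^3$, and
\[
\nm{\nabla f(y_{k+1})}\le M\nm{s_k}^2,\qquad \lambda_{\min}(\nabla^2f(y_{k+1}))\ge-\tfrac32M\nm{s_k}
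\]
\citep{NP06}. By the monotone step the decreases telescope. So if $f$ is bounded below, some $y_k$ with $k=O(\epsilon^{-3/2})$ is an $\epsilon$-second-order stationary point.

\subsection{A MATCHING LOWER BOUND}

At iteration $k$, the \emph{explored set} consists of $x_0$ and the segments $[y_j,\,2y_j-y_{j-1}]$ for $1\le j\le k$. A \emph{momentum rule} chooses $\beta_k\in[0,1]$ deterministically from the values, gradients and Hessians of $f$ on the explored set. It may also know $N,M,L_2$ and $R$. This covers predetermined schedules, the rule of \citet{WZLL}, Algorithm~\ref{alg}, exact line search over $[0,1]$, and bisection with any number of trial cubic steps.

\begin{Theorem}[Lower bound]\label{lower}
For every $K\ge1$ there is $c_K>0$ with the following property. Let $L_2,R>0$, $M=KL_2$ and $N\ge1$. For every momentum rule there is a function satisfying Assumption~\ref{ass}, in dimension $O(N)$, on which CRm started at $0$ has
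\[
f(x_N)-f^\star\ge \frac{c_KL_2R^3}{N^{8/3}} .
\]
\end{Theorem}

The hard function is a long slope in about $T^2$ coordinates, where $T\asymp N^{1/3}$. Whenever the rule preserves its momentum for most of $T$ steps, the function gives up one coordinate. Repeated rebounds amplify the velocity in that coordinate until an extrapolation increases $f$, and the monotone step then erases all momentum. So CRm never moves more than $O(T)$ times faster than CR.

\section{CONCLUSION}

With the best momentum rule, the convex rate of CRm is $\Theta(N^{-8/3})$, strictly between the rates of CR and of Nesterov's accelerated CR. Our upper bound requires $M/L_2$ to exceed a universal constant. Our lower bound does not cover randomized rules, momentum above one, or a varying $M$.

\appendix
\bigskip
\noindent{\Large\textbf{Supplementary Materials}}
\medskip

Dividing $f$ by $M/2$, we assume throughout that $M=2$. For convex $f$ the cubic step is then characterized by
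\begin{equation}\label{opt}
\nabla f(x)+\nabla^2f(x)s+\nm s s=0 .
\end{equation}
The rescaling $f\mapsto h^{-3}f(h\,\cdot)$ preserves $M$ and $L_2$. We write $w_k=y_k-y_{k-1}$.

\section{Technical Lemmas}

Let $f$ be convex with $\sigma$-Lipschitz Hessian, where $\sigma=2/K_0$ is small. At displacement $d$, the second-order Taylor model has error at most $\sigma\nm d^3/6$ in value and $\sigma\nm d^2/2$ in gradient \citep[Lemma 1]{NP06}. With \eqref{opt} and convexity, this gives
\begin{equation}\label{step}
\big\|\nabla f(x+s)+\nm ss\big\|\le\tfrac\sigma2\nm s^2,\qquad f(x)-f(x+s)\ge(1-\sigma)\nm s^3 .
\end{equation}
The first lemma, a convex analogue of Glaeser's inequality, bounds curvature by function values. All lemmas are proved in Appendix~\ref{proofs}.

\begin{lemma}\label{curv}
Let $H=\nabla^2f(x)$. For all vectors $m,d$,
\[
f(x-m)-f(x)+\ip{\nabla f(x)}m\ \ge\ -\ip{Hm}d-\tfrac12\ip{Hd}d-\sigma\nm d^2(\nm m+\nm d).
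\]
\end{lemma}

Our potential is the gap between $f$ and its cubic Moreau envelope:
\[
W_\Lambda(x)=\max_z\Big\{f(x)-f(z)-\frac{\nm{z-x}^3}{3\Lambda^2}\Big\}.
\]

\begin{lemma}\label{pot}
Let $\Lambda\ge1/\sigma$, let $z$ attain $W_\Lambda(x)$, and put $h=\nm{z-x}/\Lambda$.
\begin{enumerate}
\item[(a)] $\nabla f(z)=h(x-z)/\Lambda$ and $W_\Lambda(x)\ge\frac23\Lambda h^3$. For every $y$,
$W_\Lambda(y)\le W_\Lambda(x)+f(y)-f(x)+h^2\nm{y-x}$.
\item[(b)] The cubic step $s$ at $x$ satisfies $\nm s\ge(1-2\sigma)h$ and $W_\Lambda(x+s)\le(1+8\sigma/\Lambda)W_\Lambda(x)$.
\item[(c)] If $F=f(x)-f^\star$ and $\nm{x-x^\star}\le R$, then $\frac23\min\{F,\Lambda(F/R)^{3/2}\}\le W_\Lambda(x)\le F$. Also, $W_\Lambda(x)/\Lambda$ is nonincreasing in $\Lambda$.
\end{enumerate}
\end{lemma}

\section{Global Convergence: Proof of Theorem \ref{upper}}

We first state what one epoch achieves.

\begin{lemma}\label{epoch}
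There are universal constants $\tau,\sigma,c\in(0,1)$ such that the following holds. If an epoch with cap $T$ leads from $x$ to $y$, and $T^2\le\sigma\Lambda\le4T^2$, then either
\begin{enumerate}
\item[(A)] $W_\Lambda(y)\le(1-c/\Lambda)W_\Lambda(x)$, or
\item[(B)] $W_\Lambda(y)\le(1+1/\Lambda)W_\Lambda(x)$ and $f(y)\le f(x)-cW_\Lambda(x)$.
\end{enumerate}
\end{lemma}

Let $\Phi_\Lambda=f-f^\star+\frac c2\Lambda W_\Lambda$. Since $f$ never increases, both cases give
$\Phi_\Lambda(y)\le\Phi_\Lambda(x)-\frac{c^2}2W_\Lambda(x)$.

Suppose that $\Phi_\Lambda(x)\ge R^3/\Lambda^4$. One of $f(x)-f^\star$ and $\frac c2\Lambda W_\Lambda(x)$ is at least $\Phi_\Lambda(x)/2$. In either case $W_\Lambda(x)\ge\Phi_\Lambda(x)/(5\Lambda)$, using Lemma~\ref{pot}(c) in the first. Hence, with $c'=c^2/10$, we always have
\begin{equation}\label{rec}
\Lambda^4\Phi_\Lambda(y)\le\max\{e^{-c'/\Lambda}\Lambda^4\Phi_\Lambda(x),\ R^3\}.
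\end{equation}

Set $\delta=c'\sigma/12$ and $\Lambda_n=2(\delta n+1)/\sigma$. The cap $T_n$ of epoch $n$ satisfies $T_n^2\le\sigma\Lambda_n\le4T_n^2$. Let $Z_n$ be the value of $\Lambda_n^4\Phi_{\Lambda_n}$ at the start of that epoch. By Lemma~\ref{pot}(c), replacing $\Lambda_n$ by $\Lambda_{n+1}$ multiplies $\Lambda^4\Phi_\Lambda$ by at most $(\Lambda_{n+1}/\Lambda_n)^6\le e^{c'/\Lambda_n}$. Thus \eqref{rec} yields $Z_{n+1}\le\max\{Z_n,eR^3\}$.

The first epoch is one cubic step. Comparing the model \eqref{cubic} at $s_0$ and at $x^\star-x_0$ shows that the error after it is at most $(M+\sigma)R^3/6\le R^3$. So $Z_2=O(R^3)$, and the error throughout epoch $n\ge2$ is $O(R^3/n^4)$. The first $n$ epochs take at most $2n^{3/2}$ iterations, so iteration $N$ belongs to an epoch $n\ge(N/2)^{2/3}$. Undoing the normalization $M=2$ proves the theorem. \qed

\section{Lower Bound: Proof of Theorem \ref{lower}}

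Here $L_2=2/K$. Let $b_k=\beta_k$ if $v_k$ is accepted and $b_k=0$ otherwise, with $b_0=0$ and $w_0=0$. Writing $\alpha_k=\nm{s_k}$, we have
\[
x_k=y_k+b_kw_k,\qquad w_{k+1}=b_kw_k+s_k,\qquad s_k=-(\nabla^2f(x_k)+\alpha_kI)^{-1}\nabla f(x_k),\qquad \alpha_k^2\le\nm{\nabla f(x_k)} .
\]

A \emph{wall} with unit normal $n$ is a function $\chi(\ip nx-\theta)$, where $\chi$ is convex, vanishes on $(-\infty,0]$, and has $(L_2/10)$-Lipschitz second derivative. We call $\ip nx-\theta$ the \emph{depth}, and say that the wall is \emph{inactive} where the depth is nonpositive. We use two shapes.
\begin{itemize}
\item A \emph{stop} has $\chi(t)=L_2t_+^3/60$.
\item A \emph{ramp of slope $G$} has for $\chi''$ the symmetric triangle of area $G$ on $[0,2\sqrt{10G/L_2}]$, so that $\chi'=G$ beyond this interval.
\end{itemize}
To \emph{place} a wall at iteration $k$ is to add it to $f$ with $\theta=\ip n{y_k+w_k}$, before $\beta_k$ is chosen. Its \emph{entry speed} is $\ip n{w_k}$.

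\begin{lemma}[Rebound]\label{bounce}
There are $G,\bar\nu\ge1$ and $\eta\in(0,10^{-4})$, depending only on $K$, with the following property. Place ramps of slopes $3G$ and $4G$ with orthonormal normals and a common entry speed $\nu\in[\bar\nu,2\bar\nu]$. Suppose that at the subsequent iterates the rest of $f$ has gradient norm at most $2$, that its gradient and Hessian annihilate both normals, and that the product of the $b_k$ stays above $1-\eta$. Then within a bounded number of steps $y_k$ has left both ramps, with normal velocities within $10^{-3}\nu$ of $-\varrho\nu$ and $-\nu$ respectively, where
\[
\varrho^2=(1+\sqrt{15})/4=1.218\ldots
\]
\end{lemma}

Below, $C$ and $c$ denote positive constants that depend only on $K,G,\bar\nu,\eta$. We choose large constants in the order $C_1$, then $m_*$ and $B$, then $A$. The notation $O(\cdot)$ may depend on all of them. Let $T$ be a sufficiently large multiple of $3$, and put $J=\lfloor(T/B)^2\rfloor$ and $\mu=J^{-1/2}$. We can arrange that $N\le T(J/2-1)$ and $T=O(N^{1/3})$.

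\subsection{The Construction}

Start with $f(x)=-\mu\sum_{i\le J}x^{(i)}$ and a supply of further coordinates on which $f$ does not depend. Divide the iterations into windows of length $T$. In window $i$ we run the following procedure. We \emph{abandon} it, adding nothing more in that window, as soon as the product of the $b_k$ in the window is at most $1-\eta$.

Wait $2T/3$ steps. Let $e_0$ be the $i$th coordinate vector. Add a ramp of slope $\mu$ with normal $e_0$, taking for $\theta$ the maximum of $\ip{e_0}\cdot$ on the explored set. Together with the term $-\mu x^{(i)}$ it forms, up to a constant, a wall with normal $-e_0$. Wait until this wall is inactive at $y_k$, and then call it \emph{finished}. Until then we count it among the linear terms, whose total gradient has norm at most $1$.

Next run rounds $j=0,1,\dots$. At the start of round $j$, write the component of $w_k$ in the coordinates assigned to this window as $S_je_j$, with $\nm{e_j}=1$.
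\begin{enumerate}
\item If $S_j<AT^{1/3}$, set $m_j=6\lfloor S_j^2/(12\bar\nu^2)\rfloor$. Otherwise the round is \emph{final}, and $m_j=m_*$. Put $\nu_j=S_j/\sqrt{m_j}$.
\item Wait $\lceil C_1(1+T/m_j)\rceil$ steps. We call this the \emph{flight}.
\item Let $\mathcal U_j$ be spanned by $e_j$ and $m_j-1$ coordinates newly taken from the supply. Choose an orthonormal basis $(n_l)$ of $\mathcal U_j$ with $e_j=m_j^{-1/2}\sum_ln_l$. The velocity along each $n_l$ is about $\nu_j$.
\item In a final round, place a stop with normal $n_1$. In any other round, perform $m_j/6$ rebounds one after another, on disjoint pairs of basis vectors. Two ramps become \emph{finished} when their rebound ends.
\end{enumerate}

While the procedure runs, Lemma~\ref{bounce} shows that a nonfinal round ends with normal velocities close to $\nu_j$, $-\nu_j$ and $-\varrho\nu_j$, in the proportions $\frac23,\frac16,\frac16$. Since $(5+\varrho^2)/6\approx1.036$ and $\frac23-\frac{1+\varrho}6\approx0.316$,
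\begin{equation}\label{growth}
1.01\le S_{j+1}/S_j\le1.03,\qquad 0<\ip{e_j}{e_{j+1}}<\tfrac12 .
\end{equation}
Moreover, $\ip v{e_{j+1}}=\ip v{e_j}\ip{e_j}{e_{j+1}}$ for every $v$ supported on coordinates assigned before round $j$.

\subsection{Three Invariants}

We prove the following by simultaneous induction on the iteration $k$.
\begin{enumerate}
\item[(P1)] An unfinished placed wall with entry speed $\nu$ has depth at most $C\nu$, and the normal components of the cubic steps taken since its placement sum in absolute value to at most $C\nu$. Those of age at least $T/3$ have total gradient norm at most $1$ at $y_k$ and $x_k$.
\item[(P2)] Finished walls are inactive at $y_k$ and $x_k$.
\item[(P3)] In each completed window, the product of the $b_k$ is at most $1-\eta$.
\end{enumerate}
By (P2), the terms that affect the cubic step act along mutually orthogonal directions, and interact only through $\alpha_k$. Each window leaves at most two unfinished placed walls, with entry speeds $O(T^{1/3})$. So (P1) supplies the hypotheses of Lemma~\ref{bounce} and gives $\alpha_k=O(T^{1/3})$. By (P3),
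\begin{equation}\label{memory}
\sum_{k\ge l}b_{l+1}\cdots b_k\le2T/\eta,\qquad \sum_{l\le k}b_{l+1}\cdots b_k\le 2T/\eta .
\end{equation}
Apart from a stop of age below $T/3$, the gradient has norm at most $C$, and so does the corresponding part of the step. By (P1) and for $T$ large, the step lengths in one window therefore sum to at most $CT$. With (P3) this gives
\begin{equation}\label{speed}
\nm{w_k}\le CT .
\end{equation}

\paragraph{Proof of (P1).} Fix a wall placed at iteration $k_0$ with normal $n$. Let $z_k$ be its depth at $x_k$, and let $u_k=\ip n{w_k}$. Then
\[
u_{k+1}=b_ku_k-d_k,\qquad z_{k+1}=z_k-d_k+b_{k+1}u_{k+1},\qquad d_k=\frac{\chi'(z_k)}{\chi''(z_k)+\alpha_k}\ge0 .
\]
Call step $k$ \emph{inward} if $u_{k+1}>0$. The inward steps form an initial interval $[k_0,k_1)$, on which $u_k$ is nonincreasing and $\sum d_k\le\nu$.

At ages up to $T/3$ we have $\alpha_k^2\le C+\chi'(z_k)$. If $z_k\ge1$, this gives $d_k\ge cz_k$ for a stop and $d_k\ge c$ for a ramp. For a stop, inward steps thus have $z_k\le C\nu$. For a ramp, at most $C\nu$ inward steps have $z_k\ge1$, and each advances by at most $\nu\le2\bar\nu$, so again $z_k\le C\nu$.

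At an age $a\ge T/3$, monotonicity of $u_k$ and the depth bound give $u_k\le C\nu/a=O(T^{-2/3})$. A step with $z_k\ge1$ has $d_k=\Omega(T^{-1/3})$, so it cannot be inward. Finally, $z_{k_1}\le z_{k_1-1}+\nu$, and $z_{k+1}\le z_k-d_k$ for $k\ge k_1$. This proves the depth bound. Since $d_k^2\le d_k\alpha_k\le\chi'(z_k)\le C(z_k)_+^2$, it also gives $\sum_{k\ge k_1}d_k\le C\nu$.

Now let $k=k_0+a$ with $a\ge T/3$. At earlier steps $\chi'(z_l)=O(T^{1/3})d_l$. We claim that
\[
\chi'(z_k)=O(T^{2/3}/a).
\]
If $k_1\le k_0+a/2$, this holds because $\chi'(z_l)\ge\chi'(z_k)$ on $[k_1,k)$ and $\sum d_l=O(T^{1/3})$. Otherwise put $l=\min(k,k_1)-1$. Then $d_l\le u_l=O(T^{1/3}/a)$ and $z_k\le z_l+u_l$, and the claim follows from $\chi''=O(T^{1/3})$. The depth at $y_k$ is at most $z_{k-1}$, so the same estimate holds there. Summing squares over the earlier windows gives $O(T^{-2/3})\le1$.

\paragraph{Proof of (P2).} Fix a window, and let $j$ be its latest round. The finished walls of round $j$ have nonpositive normal velocity and stay inactive. By \eqref{growth} and the identity after it, every earlier finished wall of this window has $\ip n{e_j}<0$. Its normal is also orthogonal to the new coordinates of $\mathcal U_j$. Since the motion in this window's coordinates now lies in $\mathcal U_j$, it suffices to show that the displacement $X$ along $e_j$ since the start of the round stays nonnegative.

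This is clear if round $j$ has placed no wall. Otherwise its flight was completed, which gave $X\ge C_1S_jT/(2m_j)$. While the procedure runs, the normal velocities divided by $\nu_j$ satisfy
\begin{equation}\label{vel}
\text{untouched: }[1-\eta,1],\qquad\text{finished: }[-1.2,0],\qquad\text{unfinished: }[-C,1].
\end{equation}
At least two thirds of the directions are untouched and at most two are unfinished. As $m_j$ is large, $X$ increases up to the last placement. Afterwards, the untouched and finished velocities are multiplied by common factors, and their sum stays nonnegative. By (P1) and \eqref{memory}, the remaining directions reduce $X$ by at most $C\nu_jT/\sqrt{m_j}=CS_jT/m_j$. So $X\ge0$ if $C_1$ is large.

\paragraph{Proof of (P3).} Suppose that the product over a whole window exceeds $1-\eta$. In its middle third $\alpha_k\le2$ by (P1), so $S_0\ge(1-\eta)\mu T/6\ge B/7$. At least $J/2$ linear terms are never modified, so $\alpha_k\ge1/2$ always. By \eqref{memory}, the velocity along $e_0$ before round $0$ is then at most $C\mu T\le CB$. Hence round $0$ begins $O(1)$ steps into the last third.

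By \eqref{growth}, all the rebounds take $O(\sum_jm_j)=O(T^{2/3})$ steps, and all the flights take at most
\[
O(\log T)+C_1T\,(C/B^2+1/m_*)\le T/6
\]
steps, for $B$ and $m_*$ large. So the stop is placed at some iteration $k$ well before the window ends, with entry speed $\nu\ge AT^{1/3}/(2\sqrt{m_*})$.

The stop is inactive at $y_{k+1}$. Its depth at $v_{k+1}$ is $(b_k-1+b_kb_{k+1})\nu\ge\nu/2$. The rest of $f$ is convex, with gradient norm at most $2$ at $y_{k+1}$. By \eqref{speed},
\[
f(v_{k+1})-f(y_{k+1})\ge cA^3m_*^{-3/2}\,T-CT>0
\]
for $A$ large. The monotone step therefore sets $b_{k+1}=0$, a contradiction.

\subsection{Completing the Proof}

\paragraph{Consistency.} We check that each placed wall is inactive on the set explored so far. The rule then produces the same run on the final function. Let the wall have normal $n$ and be placed at iteration $k$ of round $j$.

First, $\ip n{w_l}\ge0$ for all $l\le k$. In round $j$ this holds because $n$ is untouched. In a round $j'<j$, the quantity is a positive multiple of $\ip{e_{j'+1}}{w_l}$. That is positive by \eqref{vel}, because the two thirds of the directions that are never touched dominate the sum. Before round $0$, it is a positive multiple of $\ip{e_0}{w_l}\ge0$.

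Second, before round $j$ the speed in this window's coordinates was at most $CS_j$, so $\ip n{w_l}\le C\nu_j$. The flight lasts at least $C_1$ steps and so passes the ends of all these earlier segments. For $l<k$ in round $j$,
\[
\ip n{y_l+w_l}\le\ip n{y_{k-1}}+\ip n{w_k}/(1-\eta)\le\ip n{y_k+w_k}.
\]

\paragraph{Smoothness.} Different windows use disjoint sets of coordinates, $O(T^{2/3})$ each, so the dimension is $O(N)$. Within a window $\ip{e_i}{e_j}\le2^{-|i-j|}$, so $\nm{\sum_je_je_j^\top}\le3$. Adding the new coordinates and the first ramp gives $\nm{\sum nn^\top}\le5$, where the sum is over all walls. Thus the Hessian of $f$ is $(L_2/2)$-Lipschitz.

\paragraph{The error.} By \eqref{speed}, the explored set lies in the ball of radius $r=CNT$ about $0$, and $r$ is known in advance. Add to $f$ the convex function $c(\nm x-2r)_+^3$, with $c$ so small that its Hessian is $(L_2/2)$-Lipschitz. Now $f(0)=0$ and $f(x)\ge-\nm x+c(\nm x-2r)_+^3$. So the sublevel set lies in the ball of radius $3r$, and Assumption~\ref{ass} holds with $R=6r$.

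Move $x_N$ by the distance $r$ along the diagonal of the unmodified linear coordinates. There are at least $J/2$ of them, so $f$ decreases by at least $r/\sqrt2$. Therefore
\[
\frac{f(x_N)-f^\star}{L_2R^3}\ge\frac c{(NT)^2}\ge\frac{c_K}{N^{8/3}} .
\]
Rescaling gives any prescribed $R$. \qed

\section{Proof of Technical Lemmas}\label{proofs}

\subsection{Proof of Lemma \ref{curv}}
By convexity, $f(x-m)\ge f(x+d)-\ip{\nabla f(x+d)}{m+d}$. Expand $f(x+d)$ and $\nabla f(x+d)$ at $x$. The remainders contribute at most $\frac\sigma6\nm d^3+\frac\sigma2\nm d^2\nm{m+d}$. \qed

\subsection{Proof of Lemma \ref{pot}}
(a) The formula for $g=\nabla f(z)$ is the optimality condition, and it gives $\nm g=h^2$. Bounding $f$ below by its tangent plane at $z$, we get
\[
W_\Lambda(y)\le f(y)-f(z)-\ip g{y-z}+\tfrac23\Lambda h^3,
\]
with equality at $y=x$. Both claims follow.

(b) Let $y=x+s$. If $\nm s\le h$, then
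\[
(\Lambda+1)h\nm{\nabla f(y)}\ge f(y)-f(z)\ge\ip g{y-z}\ge(\Lambda-1)h^3,
\]
and \eqref{step} yields $\nm s\ge(1-2\sigma)h$. For all such $s$ we have $h^2\nm s-(1-\sigma)\nm s^3\le5\sigma h^3$. Now apply (a) and \eqref{step}.

(c) The upper bound is clear. For the lower bound take $z=x+t(x^\star-x)$ and maximize $tF-t^3R^3/(3\Lambda^2)$ over $t\in[0,1]$. If $z'$ attains $W_{\Lambda'}(x)$ with $\Lambda'\ge\Lambda$, the point $x+\frac\Lambda{\Lambda'}(z'-x)$ shows that $W_\Lambda(x)\ge\frac\Lambda{\Lambda'}W_{\Lambda'}(x)$. \qed

\subsection{An Energy Estimate}

In this subsection and the next, $C$ and $O(\cdot)$ involve universal constants independent of $\tau$ and $\sigma$. We take $\tau$ small, and then $\varepsilon=\sigma^{1/4}$ small compared with $\tau$.

Consider an epoch as in Lemma~\ref{epoch}, starting at a point $x_0$ that is not a minimizer. Rescale and translate so that Lemma~\ref{pot} holds at $x_0$ with $h=1$ and $z=0$. Then $x_0=-\Lambda u$ and $\nabla f(0)=-u$ for a unit vector $u$. The function
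\[
\varphi(x)=f(x)-f(0)+\ip ux
\]
is convex and nonnegative, and $\varphi(0)=0$. In particular,
\begin{equation}\label{star}
\varphi(tx)\le\varphi(x)\quad(0\le t\le1),\qquad\ip{\nabla\varphi(x)}x\ge0 .
\end{equation}
Let $\ell_k$ be the length of the path $y_0,\dots,y_k$, and define
\[
\psi_k=f(y_k)-f(y_0)+\ell_k,\qquad \psi'_k=f(v_k)-f(y_0)+\ell_k+\nm{v_k-y_k},\qquad
\bar\psi_k=\frac1{\ell_k}\sum_{j=1}^k\nm{w_j}\frac{\psi_{j-1}+\psi_j}2 .
\]
By Lemma~\ref{pot}(a), $\psi_k$ and $\psi_k'$ bound the change of $W_\Lambda$ from $x_0$ to $y_k$ and to $v_k$, respectively.

\begin{lemma}\label{energy}
Suppose that the epoch reaches $y_k$, $k\ge1$, and that $\psi_j\ge-16\tau$ for all $j\le k$. Then
\[
\psi_k\le C\varepsilon,\qquad |\bar\psi_k|\le C(|\psi_k|+\varepsilon),\qquad\psi_k'\le C(|\psi_k|+\varepsilon),\qquad\nm{w_j}\ge\frac{j+3}8\quad(1\le j\le k).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: deviations from the linear run.} Let $\beta_j=j/(j+3)$ and
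\[
r_0=\Lambda,\qquad r_j'=r_j-j/4,\qquad r_{j+1}=r_j'-1,\qquad\theta_j=r_{j+1}/r_j' .
\]
If $\varphi$ were zero, we would have $y_j=-r_ju$ and $v_j=-r'_ju$. As $T^2\le\sigma\Lambda$, all these radii are $(1-O(\sigma))\Lambda$. Put $p_0=m_0=0$, and define $p_j,m_j,a_j$ by
\[
p_j=y_j-\frac{r_j}{r_{j-1}}y_{j-1},\qquad m_j=\beta_j\frac{r_{j-1}}{r_j}p_j,\qquad y_{j+1}=\theta_j(x_j+a_j).
\]
For $j\ge1$ let $\lambda_j=\beta_jr_{j-1}/r'_j\in[\frac14,1]$ and $\gamma_j=1+1/\lambda_j\in[2,5]$. Note that $\gamma_j=2+O(1/j)$. Since $x_j=v_j$ for $1\le j<k$, direct substitution gives
\begin{equation}\label{ids}
v_j=\frac{r_j'}{r_j}(y_j+\lambda_jp_j),\quad v_j-m_j=\frac{r_j'}{r_j}y_j,\quad v_j-\gamma_jm_j=\frac{r_j'}{r_{j-1}}y_{j-1},\quad p_{j+1}=\theta_j(m_j+a_j).
\end{equation}
As long as $\nm{p_i}\le1$ for $i\le j$, we have $y_j/r_j=-u+\sum_{i\le j}p_i/r_i=-u+O(j/\Lambda)$. Hence
\begin{equation}\label{kin}
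w_j=\tfrac{j+3}4u+p_j+O(j^2/\Lambda),\qquad s_j=\theta_ja_j-x_j/r_j'=u+\theta_ja_j+O(j/\Lambda).
\end{equation}

Let $P=I+uu^\top$, which is the derivative of $s\mapsto\nm ss$ at $u$. Write $\nm v_P^2=\ip{Pv}v$ and $\varphi_j=\varphi(y_j)$, and set
\begin{align*}
D_j&=\tfrac12\nm{a_j}_P^2+\tfrac12(1-\beta_j^2)\nm{p_j}_P^2,& V_j&=\tfrac12\nm{p_j}_P^2+\sum_{l<j}D_l,\\
E_j&=\varphi_j-\varphi_0+\tfrac12\nm{p_j}_P^2,& X_j&=\sum_{l=1}^j(\nm{w_l}-\ip u{w_l}).
\end{align*}
Thus $\psi_j=\varphi_j-\varphi_0+X_j$ and $X_j\ge0$. We show by induction on $j\le k$ that, for a universal constant $C_0$,
\begin{equation}\label{ind}
E_j+0.9\sum_{l=i}^{j-1}D_l\le E_i+C_0\varepsilon\quad(0\le i\le j),\qquad X_j\le0.7V_j+C_0\varepsilon .
\end{equation}
Taking $i=0$, these imply
\begin{equation}\label{cons}
\varphi_j-\varphi_0\le C_0\varepsilon,\qquad\psi_j\le2C_0\varepsilon-V_j/5 .
\end{equation}
We require $C_0\varepsilon\le\tau$. Then $V_j$, $X_j$ and $|\varphi_j-\varphi_0|$ are all at most $90\tau$. The induction step uses only these three bounds, so its constants do not depend on $C_0$. The case $j=0$ is trivial. Assume \eqref{ind} up to some $j<k$.

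\textbf{Step 2: the next deviation is small.} Let $j\ge1$. By \eqref{ids}, \eqref{star} and Taylor expansion at $y_j$,
\[
\varphi(v_j)\le\varphi(y_j+\lambda_jp_j)\le\varphi(y_j-\lambda_jp_j)+2\lambda_j\ip{\nabla\varphi(y_j)}{p_j}+\sigma\nm{p_j}^3 .
\]
The first term on the right is at most $\max(\varphi_j,\varphi_{j-1})$, by convexity and \eqref{star}. Also $\nabla\varphi(y_j)=O(\nm{a_{j-1}}+\sigma)$, by \eqref{step} and \eqref{kin}. Therefore
\begin{equation}\label{trial}
\psi_j'\le\max(\varphi_j,\varphi_{j-1})-\varphi_0+2X_j+C(V_j+\sigma)\le C\tau .
\end{equation}
With $\psi_0'=0$, we have for every $j\ge0$
\[
-16\tau\le\psi_{j+1}\le\psi'_j+\nm{s_j}-(1-\sigma)\nm{s_j}^3,
\]
so $\nm{s_j}\le1+C\tau$. It follows that $y_{j+1}/r_j'=-u+O(\sigma)$. Then \eqref{star} at $y_{j+1}$ and \eqref{step} give $\nm{s_j}\ip{s_j}u\ge1-C\sigma$. Hence $\nm{s_j-u}^2\le C\tau$. So $a_j$ and $p_{j+1}$ are $O(\sqrt\tau)$, and $\varphi_{j+1}-\varphi_0=O(1)$.

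\textbf{Step 3: two energy balances.} Fix $l\le j$, and drop the index $l$ from $x,s,a,m,\theta,\gamma,r'$ and $D$. Let
\[
q=u-\nm ss=-Pa+O\big(\nm a^2+(l+1)/\Lambda\big).
\]
We use $2\ip{Pa}{m+a}=\nm{m+a}_P^2+\nm a_P^2-\nm m_P^2$ and $\gamma=2+O(1/l)$ to get
\begin{align}
U_l&:=\varphi_l-\varphi_{l+1}+\ip q{m+a}=E_l-E_{l+1}-D+O\big(\sqrt\tau D+(l+1)/\Lambda\big),\label{U}\\
U_l'&:=\varphi_{l-1}-\varphi_{l+1}+\ip q{\gamma m+a}=\varphi_{l-1}-\varphi_{l+1}+\nm{p_l}_P^2-\nm{p_{l+1}}_P^2+O(D+l/\Lambda),\label{Up}
\end{align}
the second for $l\ge1$. We claim that
\begin{equation}\label{key}
U_0\ge-C\sigma,\qquad U_l+\varepsilon U'_l\ge-C\varepsilon^2D_l\quad(l\ge1).
\end{equation}
For $l=0$ we have $x_0-y_1=(1/\theta-1)y_1-a$. Convexity and \eqref{star} give $\varphi_0-\varphi_1\ge-\ip{\nabla\varphi(y_1)}a$, and $\nabla\varphi(y_1)=q+O(\sigma)$.

Let $l\ge1$. Put $H=\nabla^2f(x)$, $g=Hx/r'$, $A=\ip{Ha}a$ and $B=-\ip{Ha}m$. By \eqref{opt}, $\nabla\varphi(x)=q+g-\theta Ha$. Define
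\[
S=\varphi_l-\varphi(x)+\ip{\nabla\varphi(x)}m,\qquad S'=\varphi_{l-1}-\varphi(x)+\gamma\ip{\nabla\varphi(x)}m .
\]
Expanding $\varphi_{l+1}\le\varphi(x+a)$ at $x$ gives
\begin{equation}\label{UU}
\begin{aligned}
U_l&\ge S+\theta(A-B)-A/2-\ip g{m+a}-C\sigma D,\\
U'_l&\ge S'+\theta(A-\gamma B)-A/2-\ip g{\gamma m+a}-C\sigma D .
\end{aligned}
\end{equation}
By \eqref{ids} and \eqref{star}, $\varphi_l\ge\varphi(x-m)$ and $\varphi_{l-1}\ge\varphi(x-\gamma m)$. Hence $S\ge0$ and $\ip{Hm}m\le2S+\sigma\nm m^3$. Lemma~\ref{curv} with $d=ta$ gives
\begin{equation}\label{SS}
S\ge tB-t^2A/2-C\sigma D\quad(|t|\le2),\qquad S'\ge2\gamma B-2A-C\sigma D .
\end{equation}

Next we bound the terms containing $g$. Let $Q=\ip{\nabla\varphi(x)}x-\varphi(x)$ and $\kappa=r'/r_l$. From $\varphi_l\ge\kappa\varphi_l\ge\kappa(\varphi(x)+\ip{\nabla\varphi(x)}{y_l-x})$ and $m=x-\kappa y_l$ we obtain
\[
S\ge(1-\kappa)Q=\frac{lQ}{4r_l}.
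\]
For $e\in\{m,a\}$, apply Lemma~\ref{curv} with $x$ in place of $m$ and $d=\pm e/(l\varepsilon^2)$. Its left side equals $Q$. Since $1/\Lambda\le\sigma=\varepsilon^4$ and $\nm m^2/l\le CD$,
\begin{equation}\label{gg}
|\ip ge|\le C\varepsilon^2\Big(S+\frac{\ip{He}e+\nm e^2}l\Big)\le C\varepsilon^2(S+A+D).
\end{equation}

Let $Y=S-B+A/2+C\sigma D$, with the constant from \eqref{SS}. Taking $t=1$ and $t=1\pm\frac14$ there gives $Y\ge0$ and $|B-A|\le4Y+A/8$. Consequently $S\le5Y+2A$ and, since $2\le\gamma\le5$,
\[
\gamma B-\tfrac32A\ge A/4-20Y .
\]
Substitute these bounds, \eqref{SS} and \eqref{gg} into \eqref{UU}, and use $1-\theta=O(\sigma)$. We find
\[
U_l+\varepsilon U_l'\ge(1-20\varepsilon)Y+\varepsilon A/4-C\varepsilon^2(Y+A+D)\ge-C\varepsilon^2D,
\]
which is \eqref{key}.

\textbf{Step 4: closing the induction.} By \eqref{Up}, the sum of $U_l'$ over any interval of indices in $[1,j]$ telescopes to $O(1)$. So \eqref{key} gives $\sum_{l=i}^jU_l\ge-C\varepsilon$. By \eqref{U} and $\sum_{l\le j}(l+1)/\Lambda\le\sigma$, this is the first part of \eqref{ind} at $j+1$.

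For the second part, \eqref{kin} yields
\[
X_{j+1}\le\sum_{l=1}^{j+1}\frac{\nm{w_l-\ip u{w_l}u}^2}{2\ip u{w_l}}\le(1+C\sqrt\tau)\sum_{l=1}^{j+1}\frac{2\nm{p_l}^2}{l+3}+C\sigma .
\]
On the other hand, because $\beta_l$ is increasing,
\[
V_{j+1}=\sum_{l=0}^j\ip{P(p_{l+1}-\beta_lp_l)}{p_{l+1}}+O(\sigma)\ge\sum_{l=1}^{j+1}(1-\beta_l)\nm{p_l}_P^2-C\sigma\ge\sum_{l=1}^{j+1}\frac{3\nm{p_l}^2}{l+3}-C\sigma .
\]
As $2/3<0.7$, this completes the induction.

\textbf{Step 5: conclusions.} Let $\Delta=|\psi_k|+\varepsilon$. By \eqref{ind} and \eqref{cons}, the quantities $V_k$, $X_k$ and $|E_k|$ are $O(\Delta)$. The derivation of \eqref{trial} also applies at $k$, and gives $\psi_k'\le C\Delta$. For $j\le k$,
\[
C\varepsilon\ge\psi_j\ge E_j-\tfrac12\nm{p_j}_P^2\ge E_k-C_0\varepsilon-\tfrac12\nm{p_j}_P^2 .
\]
By \eqref{kin}, $\nm{w_j}$ lies between $(j+3)/8$ and $(j+3)/2$, so each $\psi_j$ has weight $O(1/k)$ in $\bar\psi_k$. Since $\frac1k\sum_{j\le k}\nm{p_j}_P^2\le CV_k$, we conclude that $|\bar\psi_k|\le C\Delta$.
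\end{proof}

\subsection{Proof of Lemma \ref{epoch}}

Keep the notation above, write $W=W_\Lambda$, and let the epoch end at $y_k$. The restart threshold is $t=\tau\nm{s_0}^3$, and $t\ge\tau/2$ by Lemma~\ref{pot}(b). By \eqref{step},
\begin{equation}\label{psi1}
\psi_1\le\nm{s_0}-(1-\sigma)\nm{s_0}^3 .
\end{equation}
Hence $\psi_1\le1$ and $\nm{s_0}^3\le C(1+|\psi_1|)$. It follows that
\begin{equation}\label{Wsize}
W(x_0)\le f(x_0)-f(0)\le\nm{s_0}-\psi_1+\nm{\nabla f(y_1)}\nm{y_1}\le C\Lambda(1+|\psi_1|).
\end{equation}
Adding an affine function of arc length does not change the defect, so $\xi(y_0,\dots,y_j)=\psi_j/2-\bar\psi_j$. Suppose we append a point whose corresponding value is $\psi_+$, by an edge forming a fraction $\kappa<1$ of the new length. The new average and the new defect are
\begin{equation}\label{append}
(1-\kappa)\bar\psi_j+\kappa\frac{\psi_j+\psi_+}2
\qquad\text{and}\qquad
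(1-\kappa)\Big(\frac{\psi_+}2-\bar\psi_j\Big)-\frac{\kappa\psi_j}2 .
\end{equation}

\emph{Case 1: $\psi_j\ge-16\tau$ for all $j\le k$.} Here $W(x_0)\le C\Lambda$, and Lemma~\ref{energy} applies. Since
\[
f(v_k)-f(y_k)=\psi'_k-\psi_k-\beta_k\nm{w_k}\le C\tau-\tfrac18<0,
\]
the monotone step did not end the epoch. If a defect exceeded $t$, then Lemma~\ref{energy} and \eqref{append} give $\tau/2\le C(|\psi_k|+\varepsilon)$. As $\psi_k\le C\varepsilon$, this forces $\psi_k\le-\tau/C$, and (A) follows. Otherwise $k=T$. Then $W(y_k)\le W(x_0)+C\varepsilon$, while $W(x_0)\ge\frac23\Lambda$. Also
\[
f(x_0)-f(y_k)=\ell_k-\psi_k\ge T^2/20\ge\sigma\Lambda/80 .
\]
Thus (B) holds.

\emph{Case 2: there is a first index $j\le k$ with $\psi_j<-16\tau$.} We have $|\psi_j|\ge8t$. This is clear if $\nm{s_0}^3\le2$. Otherwise \eqref{psi1} gives $\psi_1\le-\nm{s_0}^3/4$, so $j=1$ and it holds again. Put $\Gamma=|\psi_j|/4\ge2t$. By \eqref{Wsize},
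\[
\Gamma\ge\frac{\tau\,W(x_0)}{C\Lambda}.
\]
If $j=k$, (A) follows at once.

If $j<k$, the test was passed at $j$, so $\bar\psi_j\le\psi_j/2+t\le-\Gamma$. Suppose that the last value and the average are both at most $-\Gamma$, and that a point is appended with defect at most $\Gamma/2$. By \eqref{append}, the new value and the new average are again at most $-\Gamma$. Apply this to $y_{j+1},\dots,y_{k-1}$, and then to $v_{k-1}=x_{k-1}$. We obtain $W(x_{k-1})\le W(x_0)-\Gamma$. By Lemma~\ref{pot}(b), the last cubic step multiplies $W$ by at most $1+8\sigma/\Lambda$. Since $\sigma$ is small compared with $\tau$, (A) holds. \qed

\subsection{Proof of Lemma \ref{bounce}}

We have $\alpha_k^2\le5G+2$ throughout, so each cubic step changes a normal velocity by at most $3\sqrt G$. When both depths are in the linear parts of the ramps, the decelerations are $3G/\alpha_k$ and $4G/\alpha_k$, and $25G^2\le\alpha_k^4\le25G^2+4$. When the first depth is in the linear part and the second ramp is inactive, the first deceleration is $3G/\alpha_k$, and $9G^2\le\alpha_k^4\le9G^2+4$.

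Measure velocity, time and depth in the units $\nu$, $\nu/\sqrt G$ and $\nu^2/\sqrt G$. Let $G\to\infty$, $\bar\nu/\sqrt G\to\infty$ and $\eta\to0$. In these units the decelerations are at most $3$. The time step, the widths of the curved parts of the ramps, and the total effect of the factors $b_k$ on a bounded time interval all tend to zero. So, uniformly in $\nu$ and in the $b_k$, the trajectory converges to the following motion with piecewise constant acceleration. Every boundary in it is crossed at nonzero speed, so the time spent in the curved parts tends to zero.

Both coordinates enter with velocity $1$, and decelerate at the rates $3/\sqrt5$ and $4/\sqrt5$. The second leaves at time $\sqrt5/2$ with velocity $-1$. At that moment the first has velocity $-\frac12$ and depth $\sqrt5/8$. Its deceleration now rises to $\sqrt3$, so it leaves with squared speed
\[
\frac14+2\sqrt3\cdot\frac{\sqrt5}8=\frac{1+\sqrt{15}}4 .
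\]
Fix $G$, $\bar\nu$ and $\eta$ so that both exit velocities are within $10^{-3}$ of their limits. The rebound then takes $O(\bar\nu/\sqrt G)$ steps. \qed

\end{document}
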